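\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title[Attainable Boundaries in Sequential Soft Classification]{The Attainable Stopping Boundaries in Sequential Soft Classification of a Binary Brownian Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine every way in which the continuation region of the infinite horizon Bayesian classification problem for a binary Brownian drift can depend on the information ratio $K$. A nested family of open sets comes from a continuous concave penalty if and only if its components expand at least as fast as they would under hard classification and one logarithmic integral converges. The penalty is then unique and is given by an explicit formula. As a consequence, the central stopping boundaries lie at a distance between $e^{-o(K)}$ and $O(1/K)$ from certainty, and an exact integral test says which upper bounds on this distance can be achieved. For fixed $K$, the possible continuation regions are exactly the open sets of finite length in log-odds. We also construct a strictly concave $C^1$ penalty whose continuation region has infinitely many components whenever it is nonempty.
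\end{abstract}

\maketitle

\section{Introduction and problem set-up}

In the sequential testing problem for a Brownian motion, an observer follows $X_t=\alpha\theta t+\sigma W_t$ and pays $c>0$ per unit of time. Here $\alpha\neq0$ and $\sigma>0$ are known, while $\theta\in\{0,1\}$ is independent of the Brownian motion $W$ and has prior mean $\pi$. If time is measured in units of $\sigma^2/\alpha^2$, the posterior probability of $\{\theta=1\}$ solves
\[
d\Pi_t=\Pi_t(1-\Pi_t)\,d\overline W_t,\qquad \Pi_0=\pi,
\]
for a Brownian motion $\overline W$; see \cite[Section 21]{PS}. The only remaining parameter is $K:=\alpha^2/(c\sigma^2)$, which we call the information ratio. Given a penalty $g$ for stopping while uncertain, the Bayes risk and the continuation region are
\begin{equation}\label{eq:problem}
V_K(\pi):=\inf_\tau\E_\pi\left[K^{-1}\tau+g(\Pi_\tau)\right],\qquad C_K:=\{\pi\in(0,1):V_K(\pi)<g(\pi)\},
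\end{equation}
where $\tau$ ranges over the a.s.\ finite stopping times of $\Pi$.

We work with the class $\cG$ of continuous concave functions $g\not\equiv0$ on $[0,1]$ with $g(0)=g(1)=0$. Each of them is the expected loss of a proper scoring rule, namely $g(\pi)+(\theta-\pi)g'(\pi)$ with $g'$ a supergradient \cite{Sav}.

\begin{example}\label{ex:losses}
The classic, or hard classification, problem has $g(\pi)=\lambda_1\pi\wedge\lambda_2(1-\pi)$ with $\lambda_1,\lambda_2>0$. Among soft classification losses, cross-entropy gives $g(\pi)=-\pi\log\pi-(1-\pi)\log(1-\pi)$, and the $L_1$ loss $|\theta-\Pi_\tau|$ gives $g(\pi)=2\pi(1-\pi)$.
\end{example}

Write $\cA f(x):=\frac12x^2(1-x)^2f''(x)$. Campbell and Zhang \cite{CZ} solved \eqref{eq:problem} under two conditions, which we impose only where stated.
\begin{itemize}
\item[(G1)] $g\in\cG\cap C^2(0,1)$.
\item[(G2)] For some $\pi_0\in(0,1)$, $\cA g$ strictly decreases on $(0,\pi_0)$ and strictly increases on $(\pi_0,1)$.
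\end{itemize}
They show that $C_K$ is empty up to the critical value $K_c=1/|\cA g(\pi_0)|$ and is an interval $(A(K),B(K))$ beyond it. The boundaries are $C^1$ and move monotonically from $\pi_0$ to $0$ and $1$. Moreover $A(K)$ and $1-B(K)$ are $O(K^{-1+\epsilon})$ for every $\epsilon>0$, and $\epsilon=0$ is allowed when $g$ is symmetric. They observe numerically that the soft and hard boundaries change order as $K$ grows, and they ask what continuation regions occur without (G2).

This note finds the limit of all results of this kind, by describing the range of the map $g\mapsto(C_K)_{K>0}$ on $\cG$. The main point is a lower bound on the speed of the boundaries. Suppose that $I$ is a component of $C_K$, and choose $\lambda_1,\lambda_2$ so that the classic problem has continuation interval $I$ at the same $K$. Then at every larger information ratio, the continuation region of $g$ contains that of this classic problem. Theorem \ref{thm:main} shows that this bound and one integrability condition are the \emph{only} restrictions on a nested family.

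After a review of related work in Section \ref{sec:lit}, we prove the characterization in Section \ref{sec:inverse}. Section \ref{sec:regions} identifies the boundaries that occur under (G1)--(G2) and answers the question of what happens without (G2). Section \ref{sec:rates} removes the $\epsilon$ from the rate above, proves a universal bound in the opposite direction, and shows that the latter is sharp even under (G1)--(G2). Section \ref{sec:classic} treats the extremal role of the classic problem, and Section \ref{sec:conclusion} lists some open questions.

\subsection{Related Literature}\label{sec:lit}
The closest work is \cite{CZ}. Soft classification has also been studied in a mean field game \cite{CZmfg}, with a controlled signal \cite{CGG}, and for more general posterior martingales with time-dependent costs \cite{CE}. For smooth penalties, these papers all assume a version of (G2).

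Our tools for the forward problem are known. The description of the value by a convex envelope is \cite[Theorem 3.3]{CZ} under (G1)--(G2), and is an instance of the method of \cite{DK}; see also \cite{MS}. Crocce and Mordecki \cite{CM} compute disconnected continuation regions in discounted problems from two moment conditions on each component, of which \eqref{eq:moments} below is the undiscounted form. Choosing the classic costs so as to make a given interval optimal is an idea of Wald and Wolfowitz \cite{WW}. The description of parametrized stopping regions as level sets of an index comes from the theory of Gittins indices and the associated representation theorems \cite{BB,BE,EF,Kar}. Formula \eqref{eq:inversion} rests on the envelope argument used in that theory \cite{Kli,Whi}.

Earlier inverse stopping problems recover a diffusion from values and thresholds \cite{Kli}, or find a time-dependent transfer or cost that makes a given rule optimal \cite{FSS,KS}. Our question is also analogous to one settled by Ross and Witt Nystr\"om \cite{RW}, who realize suitable smooth increasing families of planar domains as Hele-Shaw flows. In our problem the dynamics and the running cost are fixed and the unknown penalty has to be concave. The new step is to identify exactly what concavity requires of the family of regions, with no assumption on their number of components or on the regularity of their motion. We are not aware of an earlier characterization of this kind, or of the integral test in Section \ref{sec:rates}.

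\section{The inverse boundary problem}\label{sec:inverse}

Let $y(x):=\log(x/(1-x))$, and let $\ell(dx):=dx/(x(1-x))$ be length in the log-odds scale. Set
\[
m(x):=\frac{2}{x^2(1-x)^2},\qquad \Phi(x):=2(2x-1)y(x),\qquad H_K:=g+K^{-1}\Phi .
\]
Then $\Phi'=4(y+\sinh y)$, $\Phi''=m$ and $\cA f=f''/m$. We also write $m$ for the measure $m(x)dx$, and we read second derivatives as measures when necessary.

An interval $I=(a,b)$ is \emph{proper} if $0<a<b<1$. Its \emph{mass} is $m(I)$ and its \emph{barycenter} is $\int_Ix\,m(dx)/m(I)$. We put
\[
\nu_-(I):=\int_I\frac{b-x}{b-a}\,m(dx),\qquad \nu_+(I):=\int_I\frac{x-a}{b-a}\,m(dx).
\]
There is exactly one proper interval with a given mass $M>0$ and barycenter $p\in(0,1)$. Indeed, $m$ has infinite mass near $0$ and near $1$, so the equation $\int_a^p(p-x)m(dx)=\int_p^b(x-p)m(dx)$ defines a decreasing homeomorphism $a\mapsto b$ of $(0,p)$ onto $(p,1)$. Along it, the mass decreases strictly from $\infty$ to $0$.

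For $r\ge1$, define the \emph{dilation} $I^r=(a^{(r)},b^{(r)})$ to be the proper interval with the same barycenter as $I$ and $r$ times its mass. Thus $\overline I\subset I^r$ for $r>1$. The map $(a,b)\mapsto(\int_a^bdm,\int_a^bx\,dm)$ has Jacobian $-m(a)m(b)(b-a)\ne0$, so the endpoints are smooth in $r$. Differentiating the two defining equations at $r=1$ gives
\begin{equation}\label{eq:velocity}
-m(a)\,\partial_ra^{(r)}\big|_{r=1}=\nu_-(I),\qquad m(b)\,\partial_rb^{(r)}\big|_{r=1}=\nu_+(I).
\end{equation}
We will see in Section \ref{sec:classic} that dilation is exactly how the classic continuation intervals grow with $K$.

Call a family $(C_K)_{K>0}$ of open subsets of $(0,1)$ \emph{nested} if the sets are not all empty, all their components are proper, and $C_K=\bigcup_{k<K}C_k$ for every $K$. Its \emph{index} is $\kappa(x):=\inf\{K:x\in C_K\}$, so that $C_K=\{\kappa<K\}$. For $K>\kappa(q)$, let $I_q(K)=(a_q(K),b_q(K))$ be the component of $C_K$ containing $q$, and set $I_q(K)=\emptyset$ otherwise. The functions $a_q$ and $b_q$ are monotone, and hence differentiable a.e., but they may jump. Finally, $T_K(\pi)$ denotes the expected exit time of $\Pi$ from $C_K$.

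\begin{theorem}\label{thm:main}
For a family $(C_K)_{K>0}$ of subsets of $(0,1)$, the following are equivalent.
\begin{itemize}
\item[(a)] It is the family of continuation regions of some $g\in\cG$.
\item[(b)] It is nested, it satisfies
\begin{equation}\label{eq:L}
\int_1^\infty \ell\big(I_{1/2}(K)\big)\,\frac{dK}{K^2}<\infty,
\end{equation}
and $I^r\subset C_{rK}$ for every $K>0$, every $r>1$ and every component $I$ of $C_K$.
\item[(c)] It is nested, it satisfies \eqref{eq:L}, and for every $q\in(0,1)$ and a.e.\ $K>\kappa(q)$,
\begin{equation}\label{eq:D}
-K\,m(a_q(K))\,a_q'(K)\ge\nu_-(I_q(K)),\qquad K\,m(b_q(K))\,b_q'(K)\ge\nu_+(I_q(K)).
\end{equation}
\end{itemize}
When these conditions hold, the penalty is unique in $\cG$ and is given on $(0,1)$ by
\begin{equation}\label{eq:inversion}
g(\pi)=\int_0^\infty T_k(\pi)\,\frac{dk}{k^2}.
\end{equation}
\end{theorem}

We begin with some standard identities. For a proper interval $I=(a,b)$, let $P_If$ be the affine function that agrees with $f$ at $a$ and $b$, and let $G_I(x,u):=(x\wedge u-a)(b-x\vee u)/(b-a)$. If $f$ is a difference of convex functions, then
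\begin{equation}\label{eq:green}
f(x)-P_If(x)=-\int_IG_I(x,u)\,f''(du),\qquad x\in I.
\end{equation}
Since $\cA\Phi=1$, the expected exit time from $I$ is $T_I=P_I\Phi-\Phi=\int_IG_I(\cdot,u)m(du)$ on $I$, and $T_I=0$ elsewhere. In particular,
\begin{equation}\label{eq:TI}
T_I''=\nu_-(I)\delta_a+\nu_+(I)\delta_b-\one_Im .
\end{equation}
We have $0\le\Phi\le2|y|$ everywhere, and $\Phi\ge|y|$ outside $(1/4,3/4)$. Consequently,
\begin{equation}\label{eq:Tbounds}
T_I\le2\ell(I)\ \text{ if }\tfrac12\in I,\qquad T_I(\tfrac12)\ge\tfrac14\ell(I)\ \text{ if }[\tfrac14,\tfrac34]\subset I.
\end{equation}

The first lemma records the solution of the forward problem in the generality that we need.

\begin{lemma}\label{lem:forward}
Let $g\in\cG$, $\mu:=-g''$ and $K>0$.
\begin{itemize}
\item[(i)] $V_K+K^{-1}\Phi$ is the convex envelope of $H_K$ on $(0,1)$. The set $C_K$ is open, its components are proper, and its exit time is optimal.
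\item[(ii)] $V_K$ is concave, and $-V_K''=K^{-1}m$ on $C_K$.
\item[(iii)] At each $x\in(0,1)\setminus C_K$, the function $H_K$ is differentiable and lies above its tangent line. For every component $I$ of $C_K$ and every affine function $f$,
\begin{equation}\label{eq:moments}
\int_If\,d\mu=K^{-1}\int_If\,dm .
\end{equation}
\item[(iv)] Let $F\le H_K$ be convex. If all components of $\{F<H_K\}$ are proper and $F$ is affine on each of them, then $C_K=\{F<H_K\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The convex envelope $\widehat H$ of the continuous function $H_K$ is affine on each component of the open set $\{\widehat H<H_K\}$. These components are proper, because $\widehat H\ge K^{-1}\Phi$ tends to $\infty$ at $0$ and $1$. Stopping on leaving this set costs $\widehat H-K^{-1}\Phi$. Conversely, let $\tau_n$ be the minimum of a finite stopping time $\tau$ and the exit time of $(1/n,1-1/n)$. Dynkin's formula and Jensen's inequality give
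\[
\E_\pi[K^{-1}\tau_n+g(\Pi_{\tau_n})]=\E_\pi[H_K(\Pi_{\tau_n})]-K^{-1}\Phi(\pi)\ge\widehat H(\pi)-K^{-1}\Phi(\pi).
\]
Letting $n\to\infty$ proves (i), and the formula in (ii) follows.

At a point outside $C_K$, a supporting line of $g$ also supports $V_K$ from above. On $C_K$, the function $V_K$ is locally concave. So the continuous function $V_K$ has a local supporting line from above at every point, and is therefore concave.

If $x\notin C_K$, any supporting line of $\widehat H$ at $x$ touches $H_K$ from below. Concavity of $g$ gives $H_K'(x-)\ge H_K'(x+)$, so both derivatives equal the slope of this line. For a component $(a,b)$, it follows that $H_K'(a)$ and $H_K'(b)$ both equal the slope of the chord. Thus $H_K''=K^{-1}m-\mu$ integrates $1$ and $b-x$ to zero over $(a,b)$, which is \eqref{eq:moments}.

In (iv), any convex minorant of $H_K$ is at most $F$ where $F=H_K$. By comparison with chords it is at most $F$ on the remaining intervals as well. Hence $F=\widehat H$.
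\end{proof}

\begin{lemma}\label{lem:inversion}
The continuation regions of any $g\in\cG$ form a nested family that satisfies \eqref{eq:L} and \eqref{eq:inversion}.
\end{lemma}

\begin{proof}
The map $s\mapsto V_{1/s}(\pi)$ is an infimum of nondecreasing affine functions. By Lemma \ref{lem:forward}(i), it has the supergradient $T_{1/s}(\pi)$ at $s$. Therefore
\[
V_K(\pi)-V_{K'}(\pi)=\int_K^{K'}T_k(\pi)\,\frac{dk}{k^2},\qquad K<K'.
\]
Using the exit time of $(\epsilon,1-\epsilon)$ for small $\epsilon$, we see that $V_{K'}(\pi)\to0$ as $K'\to\infty$. The optimal time $\tau$ at $K$ satisfies $\E_\pi(\Pi_\tau-\pi)^2\le\E_\pi\tau\le Kg(\pi)$. Hence $g(\pi)\ge V_K(\pi)\ge\E_\pi g(\Pi_\tau)\to g(\pi)$ as $K\downarrow0$, and \eqref{eq:inversion} follows.

Since $V_K(\pi)$ is continuous and nonincreasing in $K$, we have $C_K=\bigcup_{k<K}C_k$. Since $g>0$ on $(0,1)$, the open sets $C_K$ increase to $(0,1)$, and so they eventually contain $[1/4,3/4]$. Now \eqref{eq:L} follows from \eqref{eq:Tbounds} and from \eqref{eq:inversion} at $\pi=1/2$.
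\end{proof}

The next result is the lower bound announced in the introduction.

\begin{proposition}\label{prop:speed}
Let $g\in\cG$. If $I\subset C_K$ is a proper interval and $r>1$, then $I^r\subset C_{rK}$.
\end{proposition}

\begin{proof}
Let $J=I^r$ and let $p$ be the common barycenter. As $I\subset C_{rK}$, it suffices to consider $x\in J\setminus I$. The function $G_J(x,\cdot)$ is affine on $I$, and it is concave but not affine on $J$. By \eqref{eq:green}, Lemma \ref{lem:forward}(ii) and the strict form of Jensen's inequality,
\[
V_K(x)-P_JV_K(x)\ge\frac1K\int_IG_J(x,u)\,m(du)=\frac{m(I)}{K}G_J(x,p)=\frac{m(J)}{rK}G_J(x,p)>\frac{T_J(x)}{rK}.
\]
The function $V_{rK}+(rK)^{-1}\Phi$ is convex and $V_{rK}\le V_K$. Hence
\[
V_{rK}(x)\le P_JV_{rK}(x)+\frac{T_J(x)}{rK}\le P_JV_K(x)+\frac{T_J(x)}{rK}<V_K(x)\le g(x).\qedhere
\]
\end{proof}

For the converse we must show that the right side of \eqref{eq:inversion} is concave. This is not apparent, since $T_k$ has a convex kink at each endpoint of each component. For a nested family, collect these kinks in the measures
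\[
\nu_k:=\sum_{I=(a,b)\text{ a component of }C_k}\big(\nu_-(I)\delta_a+\nu_+(I)\delta_b\big),\qquad \overline\nu:=\int_0^\infty\nu_k\,\frac{dk}{k^2}.
\]
We will show that boundaries obeying \eqref{eq:D} spread the kinks thinly enough for the concave parts to absorb them.

To label the components, fix a dense sequence $(q_j)_{j\ge0}$ in $(0,1)$. Let $D_j$ be the set of $k$ for which $q_j\in C_k$ and $I_{q_j}(k)$ contains no $q_i$ with $i<j$. Components never split, so $D_j$ is an interval, possibly empty. The intervals
\[
I_j(k)=(a_j(k),b_j(k)):=I_{q_j}(k),\qquad\text{for those $j$ with }k\in D_j,
\]
list each component of $C_k$ exactly once. We call them the \emph{branches} of the family. This labeling also shows that $k\mapsto\nu_k$ is measurable.

\begin{lemma}\label{lem:kinks}
Suppose that a nested family satisfies \eqref{eq:D} with both right sides multiplied by a constant $\gamma\ge1$.
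\begin{itemize}
\item[(i)] The index is finite, and $a_q\downarrow0$ and $b_q\uparrow1$ strictly as $K\uparrow\infty$, for every $q$.
\item[(ii)] If $x$ is an endpoint of a component of $C_k$, then $\kappa(x)=k$.
\item[(iii)] $\overline\nu\le(\gamma\kappa)^{-1}\one_{\{\kappa>0\}}\,m$.
\end{itemize}
\end{lemma}

\begin{proof}
Take any $q$ with $\kappa(q)<\infty$. Strict monotonicity is immediate from \eqref{eq:D}. Fix $K_1>\kappa(q)$ and write $I_q(K_1)=(a,b)$. For $K\ge K_1$ we have $\nu_-(I_q(K))\ge\delta:=\int_a^b(b-x)m(dx)>0$. The nonincreasing function $\Phi'(a_q(K))$ thus has derivative at most $-\delta/K$ a.e., and it tends to $-\infty$. So $a_q\to0$, and similarly $b_q\to1$. In particular $\kappa$ is finite everywhere, which proves (i).

An endpoint $x$ of a component of $C_k$ is not in $C_k$, but by (i) it belongs to $C_{k'}$ for all $k'>k$. This is (ii).

For (iii), let $a$ be any strictly monotone function on an interval $D$. Since $\int_s^t|a'|\le|a(t)-a(s)|$, the image of the measure $|a'(k)|dk$ under $a$ is dominated by Lebesgue measure. It is also carried by the Borel set $a(D)$. Combining this with the hypothesis and (ii), we get for each Borel set $S$
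\[
\int_{D_j}\one_S(a_j(k))\,\nu_-(I_j(k))\,\frac{dk}{k^2}
\le\int_{D_j}\one_S(a_j(k))\,\frac{m(a_j(k))}{\gamma\kappa(a_j(k))}\,|a_j'(k)|\,dk
\le\int_{S\cap a_j(D_j)}\frac{dm}{\gamma\kappa}.
\]
The same holds for $b_j$ and $\nu_+$. The sets $a_j(D_j)$ are pairwise disjoint: a left endpoint determines $k$ by (ii), and then it determines the component of $C_k$. Likewise, the sets $b_j(D_j)$ are pairwise disjoint. A point of $a_i(D_i)\cap b_j(D_j)$ equals $a_i(k)=b_j(k)$ for a common $k$, again by (ii). There is at most one such point for each pair $(i,j)$, since $a_i-b_j$ is strictly decreasing. All these sets are therefore disjoint up to a countable set, and they lie in $\{\kappa>0\}$. Summing the inequalities proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:inversion} and Proposition \ref{prop:speed} show that (a) implies (b) and \eqref{eq:inversion}, and the latter gives uniqueness. Under (b) we have $I_q(K)^r\subset I_q(rK)$, with equality at $r=1$. Differentiating at $r=1$ and using \eqref{eq:velocity} yields (c).

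Assume (c), and define on $(0,1)$
\[
U_K:=\int_K^\infty T_k\,\frac{dk}{k^2},\qquad g:=\lim_{K\downarrow0}U_K .
\]
By Lemma \ref{lem:kinks}(i), each point lies in $I_{1/2}(k)$ for large $k$. As $T_k$ is nondecreasing in $k$, \eqref{eq:Tbounds} and \eqref{eq:L} show that $U_K$ is finite.

We first prove that $U_K$ is concave. The function $T_k$ is the sum of the $T_I$ over the components $I$ of $C_k$. By \eqref{eq:TI}, adding finitely many of them to $\Phi$ gives a convex function. Passing to the increasing limit, we find that $T_k+\Phi$ is convex and that $T_k''=\nu_k-\one_{C_k}m$. It follows that
\begin{equation}\label{eq:F}
F_K:=U_K+K^{-1}\Phi=\int_K^\infty(T_k+\Phi)\,\frac{dk}{k^2}
\end{equation}
is finite and convex, so $U_K$ is continuous. Test against a smooth compactly supported function and apply Fubini's theorem. With Lemma \ref{lem:kinks}(ii) and (iii), this gives
\begin{equation}\label{eq:U2}
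-U_K''=\frac{m}{\kappa\vee K}-\one_{\{\kappa>K\}}\overline\nu\ \ge\ 0.
\end{equation}

Next we check that $g\in\cG$. The point $x=a_{1/2}(K)$ lies outside $C_k$ for $k\le K$, and inside $I_{1/2}(k)$ for $k>K$. Hence
\begin{equation}\label{eq:gend}
g(a_{1/2}(K))\le2\int_K^\infty\ell(I_{1/2}(k))\,\frac{dk}{k^2}.
\end{equation}
An increasing limit of nonnegative concave functions on $(0,1)$ that is finite at one point is finite everywhere and concave. Letting $K\to\infty$ in \eqref{eq:gend} shows that $g(0+)=0$, and $g(1-)=0$ in the same way. Also $g>0$ because $\kappa$ is finite. Thus $g$ extends to an element of $\cG$.

It remains to identify the continuation regions of $g$. By \eqref{eq:F}, the convex function $F_K$ is affine on each component of $C_K$, since such a component lies in a component of $C_k$ for all $k\ge K$. Moreover,
\[
H_K-F_K=\int_0^KT_k\,\frac{dk}{k^2}
\]
is nonnegative, and it is positive exactly on $\bigcup_{k<K}C_k=C_K$. Lemma \ref{lem:forward}(iv) now gives (a).
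\end{proof}

If $\inf\kappa>0$, then $g=U_K$ for small $K$, and \eqref{eq:U2} becomes
\begin{equation}\label{eq:g2}
-g''=\kappa^{-1}m-\overline\nu .
\end{equation}

\section{Characterization of the boundaries and continuation regions}\label{sec:regions}

We first specialize Theorem \ref{thm:main} to the setting of \cite{CZ}. For $C^1$ functions $A<B$ with $A'<0<B'$, define
\[
f_A(K):=\frac1K-\frac{\nu_-((A(K),B(K)))}{K^2m(A(K))|A'(K)|},\qquad
f_B(K):=\frac1K-\frac{\nu_+((A(K),B(K)))}{K^2m(B(K))B'(K)}.
\]

\begin{corollary}\label{cor:G2}
Let $K_c>0$. Two functions $A,B:(K_c,\infty)\to(0,1)$ are the boundaries of a penalty satisfying (G1)--(G2) with critical value $K_c$ if and only if
\begin{itemize}
\item[(i)] they are $C^1$, with $A'<0<B'$ and $A(K_c+)=B(K_c+)$;
\item[(ii)] $\int_{K_c}^\infty\big(y(B(K))-y(A(K))\big)K^{-2}dK<\infty$;
\item[(iii)] $f_A$ and $f_B$ are positive, strictly decreasing, and tend to $1/K_c$ as $K\downarrow K_c$.
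\end{itemize}
\end{corollary}

\begin{proof}
Under (G1)--(G2), Propositions 4.1 and 4.2 of \cite{CZ} give (i), with common limit $\pi_0$. In our notation, their formulas for the derivatives read $A'=-\nu_-/(K^2H_K''(A))$ and $B'=\nu_+/(K^2H_K''(B))$. Hence $f_A=-(\cA g)\circ A$ and $f_B=-(\cA g)\circ B$, and (iii) follows from concavity and (G2). Condition (ii) is \eqref{eq:L}.

Conversely, let $C_K=(A(K),B(K))$ for $K>K_c$, and let $C_K$ be empty otherwise. This family is nested, and positivity of $f_A$ and $f_B$ gives \eqref{eq:D}. So it comes from some $g\in\cG$. Changing variables in $\overline\nu$, we obtain from \eqref{eq:g2} that $-g''=fm$, where $f(A(K))=f_A(K)$, $f(B(K))=f_B(K)$ and $f(A(K_c+))=1/K_c$. By (iii), $f$ is continuous and strictly unimodal. This gives (G1)--(G2).
\end{proof}

We now drop (G2). At a single value of $K$, the only obstruction is size.

\begin{theorem}\label{thm:single}
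Fix $K>0$ and an open set $C\subset(0,1)$, and let $\overline C$ be its closure in $(0,1)$.
\begin{itemize}
\item[(i)] $C=C_K$ for some $g\in\cG$ if and only if $\ell(C)<\infty$. In that case $g$ can be taken strictly concave and in $C^1(0,1)$.
\item[(ii)] $C=C_K$ for some $g$ satisfying (G1) if and only if $\ell(\overline C)<\infty$. In that case $g$ can be taken in $C^\infty(0,1)$ with $g''<0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $g\in\cG$. The function $V_K$ is concave and $0\le V_K\le g$, so \eqref{eq:green} for $V_K$ extends by monotone convergence to $I=(0,1)$. Integrating it and using Lemma \ref{lem:forward}(ii) gives
\[
\int_0^1g\ge\int_0^1V_K=\frac12\int_{(0,1)}u(1-u)\,(-V_K'')(du)\ge\frac{\ell(C_K)}K.
\]
This proves necessity in (i).

For necessity in (ii), it now suffices to show that $\overline{C_K}\subset C_{2K}$ under (G1). Suppose that $x\in\overline{C_K}\setminus C_{2K}$. By Proposition \ref{prop:speed}, $x$ is not in the closure of any one component of $C_K$. So there is a sequence of components shrinking to $x$. By \eqref{eq:moments}, each of them contains a zero of the continuous function $H_K''$. Then $H_K''(x)=0$ and $H_{2K}''(x)=-m(x)/(2K)<0$, which contradicts Lemma \ref{lem:forward}(iii).

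For sufficiency in (i), let $\psi_0=\one_C$. In (ii), let $\psi_0:(0,1)\to[0,1]$ be smooth, equal to $1$ on $\overline C$, and zero outside a neighborhood of $\overline C$ of finite $\ell$-measure. In both cases, put $\psi(x):=\psi_0(x)+(1-\psi_0(x))x(1-x)$. Then $0<\psi\le1$, $\psi=1$ on $C$, and $\int\psi\,d\ell<\infty$. Since $G_{(0,1)}(x,u)m(du)\le2\ell(du)$, dominated convergence shows that
\[
v(x):=\frac1K\int_0^1G_{(0,1)}(x,u)\psi(u)\,m(du)
\]
belongs to $\cG$, and $-v''=K^{-1}\psi m$.

Summing small multiples of nonnegative bump functions supported in $C$, we obtain $w\in C^\infty(\mathbb R)$ with $w\ge0$, $\{w>0\}=C$ and $|w''|\le K^{-1}\one_C$. Set $g=v+w$. As $m\ge32$, the measure $-g''$ has a positive and locally bounded density, which is smooth in case (ii). So $g\in\cG$ has the stated properties. The function $F=v+K^{-1}\Phi$ has $F''=K^{-1}(1-\psi)m$, so it is convex and is affine on each component of $C$. These components are proper because $\ell(C)<\infty$. Since $H_K-F=w$, Lemma \ref{lem:forward}(iv) gives $C_K=C$.
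\end{proof}

For instance, the stopping set of a smooth penalty can meet $[1/4,3/4]$ in any prescribed Cantor subset. A dense open set of finite $\ell$-measure is the continuation region of a $C^1$ penalty, but never of a $C^2$ penalty.

One can also prescribe the whole history of births and mergers of the components, including the values of $K$ at which they happen.

\begin{theorem}\label{thm:universal}
Let $h:(0,1)\to(0,\infty)$ be continuous, constant on no interval, and such that $h(0+)=h(1-)=\infty$. There are an increasing homeomorphism $\varphi$ of $(0,1)$ and a strictly concave $g\in\cG\cap C^1(0,1)$ with
\[
C_K=\varphi(\{h<K\})\qquad\text{for every }K>0.
\]
\end{theorem}

\begin{proof}
We stretch the state space until \eqref{eq:D} holds with the factor $\gamma=2$. For $I=(a,b)$ put $\omega_-(I):=\frac12a(1-a)\nu_-(I)$ and $\omega_+(I):=\frac12b(1-b)\nu_+(I)$. In log-odds, the desired inequalities are
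\begin{equation}\label{eq:Dlog}
-k\,\frac{d}{dk}y(a_q(k))\ge2\omega_-(I_q(k)),\qquad k\,\frac d{dk}y(b_q(k))\ge2\omega_+(I_q(k)).
\end{equation}
Using $\frac{b-x}{b-a}\le\frac{1-x}{1-a}$ and $1/x=1+e^{-y(x)}$, we obtain
\begin{equation}\label{eq:omega}
\omega_-(I)\le\int_I\frac ax\,\ell(dx)\le\min\{\ell(I),\,1+a\,\ell(I)\}.
\end{equation}
By symmetry, the last bound holds for $\omega_+$ with $1-b$ in place of $a$.

The family $\{h<k\}$ is nested. Label its branches $(\tilde a_j(k),\tilde b_j(k))$, $k\in D_j$, using a dense sequence whose first point $q_0$ minimizes $h$. Since $h(\tilde a_j(k))=h(\tilde b_j(k))=k$, the endpoints are strictly monotone. We have $D_0=(K_0,\infty)$ with $K_0:=h(q_0)$. For $j\ge1$ we have $D_j\subset(0,d_j]$, where $d_j$ is the maximum of $h$ between $q_0$ and $q_j$. Choose $\epsilon_j>0$ with $\epsilon_{j+1}\le\epsilon_j/2$ and $2\sum_{j\ge1}\epsilon_jd_j^8\le1$, and set
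\[
\rho_0(k):=6/k,\qquad\rho_j(k):=8\epsilon_jk^7\quad(j\ge1).
\]
Let $\eta$ be the sum over $j\ge0$ of the images of $\one_{D_j}\rho_j\,dk$ under $\tilde a_j$ and under $\tilde b_j$.

The measure $\eta$ has no atoms, and the branches $j\ge1$ contribute a total mass of at most $1$. From the form of $\rho_0$, it follows that $\eta$ is locally finite and has infinite mass on each side of $q_0$. It also charges every open interval. Indeed, such an interval contains points $x,x'$ with $h(x)<h(x')$, and for each $k$ between these two values some branch has an endpoint between $x$ and $x'$. Therefore
\[
y(\varphi(x)):=\int_{q_0}^xd\eta
\]
defines an increasing homeomorphism with $\varphi(q_0)=1/2$. The family $C_k:=\varphi(\{h<k\})$ is nested, and its branches $I_j=(a_j,b_j)$ are the images of the original ones. By construction, $-(y\circ a_j)'\ge\rho_j$ and $(y\circ b_j)'\ge\rho_j$ a.e.\ on $D_j$. For any $q$, the half-line $(\kappa(q),\infty)$ splits into countably many intervals on each of which $I_q$ is a single branch. So \eqref{eq:Dlog} follows once we show that $\omega_\pm(I_j(k))\le k\rho_j(k)/2$ on $D_j$.

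Let $j\ge1$ and $k\in D_j$. If an endpoint of $I_i(s)$, with $s\in D_i$, lies in $I_j(k)$, then $s<k$ and $I_i(s)\subset I_j(k)$. By the definition of $D_j$, this forces $i\ge j$. Hence
\[
\omega_\pm(I_j(k))\le\ell(I_j(k))\le2\sum_{i\ge j}\epsilon_ik^8\le4\epsilon_jk^8=k\rho_j(k)/2.
\]
For $j=0$, put $t=6\log(k/K_0)$. Then $a_0(k)$ and $1-b_0(k)$ are at most $e^{-t}$, and $\ell(I_0(k))\le2t+1$. By \eqref{eq:omega},
\[
\omega_\pm(I_0(k))\le1+e^{-t}(2t+1)\le3=k\rho_0(k)/2.
\]
The bound on $\ell(I_0(k))$ also gives \eqref{eq:L}, so Theorem \ref{thm:main} provides $g\in\cG$. Finally, $\kappa=h\circ\varphi^{-1}\ge K_0$. Equation \eqref{eq:g2} and Lemma \ref{lem:kinks}(iii) yield $m/(2\kappa)\le-g''\le m/\kappa$, so $g$ is $C^1$ and strictly concave.
\end{proof}

\begin{example}[Infinitely many components]
Take $h(x)=\exp(\widetilde W_x)/(x(1-x))$ for a typical Brownian path $\widetilde W$. A point of increase of a function $f$ is a point $x$ such that $f(u)\le f(x)\le f(v)$ for all $u<x<v$ near $x$. Almost surely, Brownian motion has no such point \cite{DEK}. By the Cameron--Martin theorem on compact subintervals, neither does $\log h$. If $\{h<K\}$ were nonempty with finitely many components, its supremum would be a point of increase. The penalty given by Theorem \ref{thm:universal} thus has an empty continuation region for $K\le\min h$, and one with infinitely many components for \emph{every} $K>\min h$.
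\end{example}

\section{Sharp asymptotics in the information ratio}\label{sec:rates}

For $g\in\cG$ and large $K$, we call the endpoints of $(A(K),B(K)):=I_{1/2}(K)$ the \emph{central boundaries}. They tend to $0$ and $1$, so for any fixed prior they are eventually the boundaries at which the observer stops. Under (G1)--(G2) they are the boundaries of \cite{CZ}.

\begin{proposition}\label{prop:rates}
For every $g\in\cG$,
\begin{equation}\label{eq:test}
\int^\infty\log\frac1{A(K)(1-B(K))}\,\frac{dK}{K^2}<\infty,
\end{equation}
and in particular $A(K)$ and $1-B(K)$ are at least $e^{-o(K)}$. Moreover, as $K\to\infty$,
\begin{equation}\label{eq:asymp}
K\,A(K)\,g'(A(K))\to2,\qquad K\,(1-B(K))\,|g'(B(K))|\to2.
\end{equation}
Thus $KA(K)\to2/g'(0+)$ and $K(1-B(K))\to2/|g'(1-)|$, and both limits lie in $[0,\infty)$.
\end{proposition}

\begin{proof}
The logarithm in \eqref{eq:test} differs from $\ell(I_{1/2}(K))$ by a bounded amount, so \eqref{eq:test} is \eqref{eq:L}. This logarithm is nondecreasing in $K$. Its ratio to $K$ is therefore at most the tail of the integral from $K$, and so it is $o(K)$.

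It follows that $\Phi(A)/K$ and $\Phi(B)/K$ tend to zero, as do $g(A)$ and $g(B)$. By Lemma \ref{lem:forward}(iii),
\[
g'(A)+K^{-1}\Phi'(A)=H_K'(A)=\frac{H_K(B)-H_K(A)}{B-A}\longrightarrow0.
\]
Now $g'(A)\to g'(0+)\in(0,\infty]$ and $-\Phi'(A)\sim2/A$. This gives the first limit in \eqref{eq:asymp}, and the second is symmetric.
\end{proof}

The exponent $1-\epsilon$ in \cite{CZ} can thus be replaced by $1$ for every penalty. The $L_1$ loss, for which $A(K)\sim1/K$, shows that no better general upper bound exists. In the other direction, \eqref{eq:test} cannot be improved even under (G1)--(G2), and the two boundaries can be prescribed independently.

\begin{theorem}\label{thm:rates}
Let $\xi_0,\xi_1:[1,\infty)\to(0,1)$ be such that $K\xi_0(K)$ and $K\xi_1(K)$ are nonincreasing and tend to $0$. There is a penalty satisfying (G1)--(G2) with
\[
\xi_0(3K)\le A(K)\le\xi_0(K),\qquad\xi_1(3K)\le1-B(K)\le\xi_1(K)
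\]
for all large $K$ if and only if $\int_1^\infty K^{-2}\log(1/\xi_i(K))\,dK<\infty$ for $i=0,1$.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:test}. For sufficiency, fix $i$ and let $Z:=2/\xi_i$, so that $Z(K)/K$ is nondecreasing and unbounded. The function
\[
Q(z):=\inf_{k\ge1}\frac{z+Z(k)}k,\qquad z\ge0,
\]
is positive, nondecreasing and concave. In particular $Q(z)/z$ is nonincreasing. We have
\begin{equation}\label{eq:Q}
\frac{Z(K)}K\le Q(Z(K))\le\frac{2Z(K)}K .
\end{equation}
For the upper bound take $k=K$. For the lower bound, keep the first term of the numerator if $k\le K$ and the second if $k>K$. Consequently $Q\to\infty$, and by the hypothesis and the monotonicity of $Z$,
\[
\int_{Z(1)}^\infty\frac{Q(z)}{z^2}\,dz\le\sum_{n\ge0}2^{1-n}\log\frac{Z(2^{n+1})}{Z(2^n)}<\infty .
\]
Let $\chi$ be a smooth probability density supported in $[1,1.1]$, and put
\[
Q_i(z):=1.1\int Q(uz)\chi(u)\,du+0.1\,Q(0)(1-e^{-z}).
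\]
This function is smooth on $(0,\infty)$, with $Q_i'>0$, $Q_i''<0$ and $1.1\,Q\le Q_i\le1.4\,Q$.

Having constructed $Q_0$ and $Q_1$, choose a smooth $f:\mathbb R\to(0,\infty)$ that strictly increases on $(-\infty,0]$, strictly decreases on $[0,\infty)$, and satisfies $f(z)=Q_0'(z)$ and $f(-z)=Q_1'(z)$ for $z\ge1$. Consider the equation
\[
\cA g=-f(-\Phi').
\]
Since $\Phi''=m$, any solution has $g'=Q_0(-\Phi')+\text{const}$ near $0$, and $g'=-Q_1(\Phi')+\text{const}$ near $1$. As $-\Phi'(x)\sim2/x$ at $0$ and $\int^\infty Q_0(z)z^{-2}dz<\infty$, the derivative $g'$ is integrable near $0$. The same holds near $1$. We may therefore choose the solution that is continuous on $[0,1]$ and vanishes at both endpoints. It satisfies (G1)--(G2).

Let $R(z):=Q_0(z)/z$, which is nonincreasing. Since $Q_0\to\infty$ and $Q_0(z)\le Q_0(uz)\le uQ_0(z)$ for $u\ge1$, we have $g'(x)\sim Q_0(2/x)$ as $x\downarrow0$. So \eqref{eq:asymp} says that $KR(2/A(K))\to1$. On the other hand, \eqref{eq:Q} gives
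\[
KR\big(2/\xi_0(K)\big)\ge1.1,\qquad KR\big(2/\xi_0(3K)\big)\le2.8/3<1 .
\]
The bounds on $A$ follow from the monotonicity of $R$. The argument for $B$ is the same.
\end{proof}

\begin{corollary}
Let $\xi:[1,\infty)\to(0,1)$ be nonincreasing. Some $g\in\cG$ has $A(K)\le\xi(K)$ for all large $K$ if and only if $\int_1^\infty K^{-2}\log(1/\xi(K))\,dK<\infty$. In that case $g$ can be chosen to satisfy (G1)--(G2).
\end{corollary}

\begin{proof}
Use \eqref{eq:test} for necessity, and Theorem \ref{thm:rates} with $\xi_0=\xi_1=\xi(K)/K^2$ for sufficiency.
\end{proof}

For example, the eventual bound $A(K)\le\exp(-K/(\log K)^{1+\delta})$ is achieved by some penalty for every $\delta>0$, and by none for $\delta=0$.

\section{Comparison with the classic problem}\label{sec:classic}

We finally verify that hard classification attains equality in Proposition \ref{prop:speed}, for every proper interval and every $K$. Strictly concave penalties never do.

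\begin{proposition}\label{prop:classic}\mbox{}
\begin{itemize}
\item[(i)] For $g(\pi)=\lambda_1\pi\wedge\lambda_2(1-\pi)$, the continuation region is the proper interval $J_K$ with mass $(\lambda_1+\lambda_2)K$ and barycenter $p=\lambda_2/(\lambda_1+\lambda_2)$. In particular $J_{rK}=J_K^r$. For fixed $K$, every proper interval equals $J_K$ for exactly one pair $(\lambda_1,\lambda_2)$.
\item[(ii)] Let $g\in\cG$, let $I$ be a component of $C_K$, and let $r>1$. Unless the measure $g''$ vanishes on $I^r\setminus I$, the closure of $I^r$ is contained in $C_{rK}$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), the signed measure $\zeta:=K^{-1}\one_{J_K}m-(\lambda_1+\lambda_2)\delta_p$ integrates affine functions to zero. Hence
\[
w(x):=\int(x-u)^+\zeta(du)=\int(u-x)^+\zeta(du).
\]
Using the first expression for $x\le p$ and the second for $x\ge p$, we see that $w$ is positive on $J_K$ and zero elsewhere. Since $(H_K-w)''=K^{-1}(1-\one_{J_K})m$, Lemma \ref{lem:forward}(iv) identifies $J_K$ as the continuation region. The other claims follow because mass and barycenter determine a proper interval.

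For (ii), write $I^r=(a,b)$ and $\mu=-g''$, and suppose that $a\notin C_{rK}$. By Lemma \ref{lem:forward}(iii) and the definition of $I^r$,
\[
0\le H_{rK}(b)-H_{rK}(a)-H_{rK}'(a)(b-a)=\int_{I^r}(b-u)\Big(\frac{m}{rK}-\mu\Big)(du)=-\int_{I^r\setminus I}(b-u)\,\mu(du).
\]
So $\mu(I^r\setminus I)=0$. The case $b\notin C_{rK}$ is symmetric, and $I^r\subset C_{rK}$ by Proposition \ref{prop:speed}.
\end{proof}

It follows that a soft continuation region which has overtaken a classic one stays strictly ahead. This needs neither symmetry nor (G2).

\begin{corollary}
Let $g\in\cG$ be strictly concave, and let $(J_K)$ be the continuation intervals of any classic problem. If $J_{K_1}\subset C_{K_1}$, then $\overline{J_K}\subset C_K$ for all $K>K_1$.
\end{corollary}

\begin{proof}
Let $I$ be the component of $C_{K_1}$ containing $J_{K_1}$, and let $r=K/K_1$. Apply Proposition \ref{prop:speed} to the classic penalty whose continuation region at $K_1$ is $I$. This gives $J_K=J_{K_1}^r\subset I^r$. By Proposition \ref{prop:classic}(ii), the closure of $I^r$ lies in $C_K$.
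\end{proof}

\begin{example}
The changes of order seen numerically in \cite[Section 5]{CZ} can be located exactly. For a symmetric penalty the central boundaries satisfy $H_K'(A)=0$, that is, $Kg'(A)=-\Phi'(A)$. The soft boundaries of Example \ref{ex:losses} therefore meet those of $\pi\wedge(1-\pi)$ precisely when $g'(A)=1$. For cross-entropy this happens at $A=1/(1+e)$ and $K=4(1+\sinh1)\approx8.70$. For the $L_1$ loss it happens at $A=1/4$ and $K=16/3+4\log3\approx9.73$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For a binary Brownian drift, an infinite horizon and a constant observation cost, Theorem \ref{thm:main} puts the penalties in $\cG$ in bijection with an explicit class of growing families of sets. Any property of the continuation regions that holds for all such penalties is thus a consequence of nestedness, the comparison with hard classification, and \eqref{eq:L}. We leave the following questions open.
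\begin{enumerate}
\item[(i)] Theorem \ref{thm:single} separates $C^1$ from $C^2$ penalties at a fixed $K$. Which histories in Theorem \ref{thm:universal} can be realized by a $C^2$ or a $C^\infty$ penalty?
\item[(ii)] Proposition \ref{prop:speed} relies on the continuity of the paths of $\Pi$. Is hard classification still the slowest case when the posterior can overshoot a boundary?
\item[(iii)] With three or more classes, concavity is stronger than superharmonicity. What replaces \eqref{eq:D} in that setting?
\end{enumerate}

\end{document}
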